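# The anomalous finite-size correction in the random matching problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum perfect matching of the complete graph on $n$ vertices with independent exponential weights. We prove that its average cost is $\pi^2/12+A/n-c\,n^{-3/2}+o(n^{-3/2})$, where $A$ is the Mézard–Parisi series, and we obtain $c=1.164\ldots$ as an explicit integral. The exponent $3/2$ had been predicted heuristically and seen in simulations, but its coefficient was known only from fits. The proof interpolates between the matching problem and its fractional relaxation. It identifies the anomalous term as the effect of nested odd cycles with about $\sqrt n$ vertices.

## 1. Introduction

In mean-field random optimization problems, the limiting optimal cost is determined by the locally tree-like structure of the instance. Finite-size corrections are harder to obtain, because they also depend on cycles. The random matching problem (RMP) is the standard example. Each edge of the complete graph on an even number $n$ of vertices receives an independent exponential weight of mean one, and one looks for the perfect matching of least weight. We write $E_n$ for its average optimal cost (AOC).

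Mézard and Parisi [1] predicted that $E_n\to\pi^2/12$. This follows from the work of Aldous [2], and Wästlund [3] proved that $0<E_n-\pi^2/12<(\log n)/n$. Replica calculations [4, 5] give a correction $A/n$, with
$$A=\sum_{\ell\text{ odd}}A_\ell,\qquad A_\ell=\frac1\ell\int_0^\infty\! dt\int_{\mathbb R^\ell}\prod_{i=1}^\ell p(y_i+t)\,\mathbb I(y_i+y_{i+1}>0)\,dy,\qquad p(x)=\frac1{1+e^x}, \tag{1}$$
where $y_{\ell+1}=y_1$. Lucibello, Parisi and Sicuro [6] argued that this series should be cut off at $\ell\approx\sqrt n$. They therefore predicted a further, anomalous correction of order $n^{-3/2}$.

In the loopy random fractional matching problem (RFMP), vertices may also be covered by odd cycles, at half their weight, or by loops, which have their own exponential weights. Wästlund [8] proved that its AOC is
$$E_n^{\rm F}=\sum_{k=1}^n\frac{(-1)^{k-1}}{k^2}=\frac{\pi^2}{12}+O(n^{-2}). \tag{2}$$
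Lucibello, Malatesta, Parisi and Sicuro [7] compared the two problems. They found the anomalous term numerically in the RMP only, suggested that cycles are responsible for it, and left its explanation open. We prove that the term exists and compute it.

**Theorem.** *Let $\mathsf E(x)=\sqrt{2/\pi}\int_0^xe^{t^2/2}dt$. As $n\to\infty$ through even integers,*
$$E_n=\frac{\pi^2}{12}+\frac An-\frac{c}{n^{3/2}}+o(n^{-3/2}),$$
$$c=\frac{\sqrt6}{4}\left[\sqrt{\frac\pi2}+\int_0^\infty\big(1-\mathsf E(x)\operatorname{arccot}\mathsf E(x)\big)\,dx\right]=1.164\ldots \tag{3}$$

The proof allows only those odd cycles that meet a random set of vertices. Varying the density of this set expresses $E_n-E_n^{\rm F}$ as a sum over Edmonds blossoms. Each term contains the probability that the rest of the graph is compatible with the blossom. We compute this probability in the RFMP, and show that it changes along the interpolation only by an explicit parity factor.

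The duality theory is due to Edmonds [9], and the interpolating problem is related to those of Refs. [10, 11]. The use of an added vertex follows Wästlund [3, 8]. For the bipartite problem, Mordant [12] used a change of variables to dual potentials, a Ferrers determinant and independent exponential gaps. These have counterparts in Lemma 1 and Appendix A.

## 2. Interpolation between the two problems

We multiply all weights by $n$ and set $f=1-p$, $\theta=(\log n)^{10}$ and $\varepsilon=1/400$. We write $u\lesssim v$ if $|u|\le Cv$. We write $u\prec v$, or $u=O_\prec(v)$, if $|u|\le\theta^Cv$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. The falling factorial is $(N)_j$.

### 2.1. The model and its dual

Take $N$ vertices, with exponential weights $w$ of mean $n$ on edges and loops. Each vertex is independently *free* with probability $\alpha$, and *rigid* otherwise. A *reservoir* is a function $\nu\ge0$ on $[-\theta,\theta]$. It gives every vertex a set of *exits*, whose prices form an independent Poisson process of intensity $\nu(h)\,dh/n$.

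A configuration covers each vertex exactly once, in one of four ways:

- by an edge;
- by an odd cycle containing a free vertex, at half its weight (a loop at a free vertex counts as a cycle, at its full weight);
- by an exit, at its price;
- by leaving it unmatched, at price $\theta$.

Let $Q_N(\nu)=Q_N^\alpha(\nu)$ be the probability that the optimum uses no exit, and put $q_N=Q^1_N$. Let $U_N(\nu)$ be the probability that it uses no exit and has an unmatched vertex. Both $Q_N$ and $U_N$ decrease with $\nu$.

We say that $\nu$ has size $S$ if its supremum and total variation are $O(S)$. A multiset $Y\subset[-\theta,\theta]$ is identified with the reservoir $\nu_Y(h)=\#\{y\in Y:y+h>0\}$, of size $S=|Y|$. We always have $N+\sup\nu\le2n$. By considering an instance without exits, or a new vertex with only expensive options, we get
$$Q_N\ge e^{-C\theta S},\qquad Q_{N+1}\ge e^{-C\theta}Q_N. \tag{4}$$

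The dual variables are potentials $\pi_u$ and numbers $z_B\ge0$ on odd sets $B$ of rigid vertices. Put $t(u,v)=\sum_{B\ni u,v}z_B$. The dual maximizes $\sum\pi_u-\sum z_B(|B|-1)$ subject to
$$\pi_u+\pi_v-2t(u,v)\le w_{uv}.$$
In addition, $\pi_u$ may not exceed $\theta$, any exit price at $u$, or the loop weight of $u$ if $u$ is free.

A *node* is a single vertex or a blossom. A *blossom* is an oriented cycle on an odd number, at least three, of disjoint rigid nodes, together with a value $z>0$. Each of its edges joins specified vertices of consecutive nodes. For each vertex of a blossom, the blossom's edges contain a matching of all its other vertices.

Edmonds' primal–dual algorithm [9] applies, with additional ways to end a phase. Grow an alternating tree from an uncovered vertex, and shrink a tight odd cycle if all its nodes are rigid. Augment in any of the following cases:

- A tight odd cycle containing a free vertex closes. It joins the configuration.
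- An even node has a tight exit, loop or price $\theta$. That option is used.
- An even node has a tight edge to an outside node not covered by a matching edge. Any option covering that node is released, or its odd cycle is broken into pairs.

These steps preserve complementary slackness. The algorithm therefore ends with an optimum and an optimal dual supported on nested blossoms. Each phase releases at most one exit.

### 2.2. Exact identities

A *diagram* $\Gamma$ consists of disjoint nodes joined into oriented paths and cycles. Its vertices have types (free or rigid) and potentials in $[-\theta,\theta]$, with $\pi_u+\pi_v-2t(u,v)>0$ on every edge. A path has a specified first vertex and last vertex in its end nodes. Even cycles are allowed as formal objects. We write $|\Gamma|$ for the number of vertices, and also use $\Gamma$ for the multiset of potentials.

If $\Gamma$ has $e(\Gamma)$ edges, set
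$$\omega(\Gamma)=\frac{\mathbb P(\text{types})}{n^{e(\Gamma)}}\exp\Big[-\frac1n\Big(\sum_{u<v}(\pi_u+\pi_v-2t(u,v))_++\sum_{u\text{ free}}(\pi_u)_++\sum_u\int_{-\theta}^{\pi_u}\nu\Big)\Big].$$
The *weight* of a class of diagrams is
$$\sum_\Gamma\omega(\Gamma)\,Q_{N-|\Gamma|}(\nu+\Gamma). \tag{5}$$
Here $\sum_\Gamma$ sums over labelled diagrams and integrates over $\pi$ and $z$. If the type of a distinguished vertex is prescribed, we omit its type factor. The weight of a union can be computed by placing one part in the reservoir of the other.

A diagram is *realized* in an instance if its edges are tight, its vertices satisfy the dual constraints among themselves, and the optimum on the other vertices uses no exit. In the last condition, an edge to $u\in\Gamma$ counts as an exit of price $w-\pi_u$.

**Lemma 1.** *Almost surely the following statements hold.*

*(a) The odd cycles of an optimum without exits correspond bijectively to the realized odd cycles of nodes that contain a free vertex.*

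*(b) Let $X_v$ be the increase in optimal cost when $v$ is added, and fix $x\in(-\theta,\theta)$. A single node containing $v$, with $\pi_v=x$, is realized if and only if $X_v>x$ and the optimum without $v$ uses no exit.*

*(c) Consider paths with first vertex $v$ and a tight exit at the last vertex. Such a path with an odd number of nodes is realized if and only if adding $v$ changes the number of exits used from zero to one. An even number of nodes corresponds to the reverse change.*

*Each diagram is unique up to orientation. The corresponding probabilities and expected numbers are given by (5), with an additional factor $\nu(\pi_{\rm last})/n$ in (c).*

*Proof.* The algorithm supplies the diagrams. For (b), give $v$ the price $x$ for staying unmatched. For (c), take the augmenting path of the phase that adds $v$, and give $v$ the price $X_v$. Conversely, a realized diagram extends to a complementary primal–dual pair, which certifies the stated event.

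For uniqueness, let $\mathsf C$ be the optimal cost. For each $u\in\Gamma$, the instance without $u$ has a tight configuration of cost $\mathsf C-\pi_u$. Weak duality gives $\pi_u\le\pi'_u$ for every optimal dual $(\pi',z')$. Hence $t'\ge t$ on the edges of $\Gamma$. If $(\pi',z')$ comes from a second diagram $\Gamma'$, each blossom node of $\Gamma$ lies in a maximal blossom of that dual. This blossom meets the given primal cycle, the vertex $v$, or the augmenting path, so it is a node of $\Gamma'$. By symmetry the nodes and potentials agree. The inequalities for $t$ then identify the nested blossoms.

Finally, change variables from the tight weights to $(\pi,z)$. The dimensions agree, so additional equalities have probability zero. Each odd cycle of at least three nodes has Jacobian $2$, which its two orientations account for. Integrating the other weights gives (5). ∎

A *source* at a rigid vertex $v$ is either a blossom containing $v$, or the single vertex $v$ with the extra factor $1-e^{-(\pi_v)_+/n}$. Sources are exactly the difference between a rigid and a free $v$ in (b) and (c).

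Let $\mathsf C(\alpha)$ be the mean optimal cost for $N=n$ and $\nu=0$. Differentiating the product law of the types and using (b), we obtain
$$-\mathsf C'(\alpha)=n\sum_{B\text{ source at }v}\omega(B)\,Q_{n-|B|}(B). \tag{6}$$

From now on, the weight of a path includes a factor $n^{-2}$ for two end edges. Let $T_N^+(x,y;\nu)$ be the weight of paths with an even number of nodes, first potential above $-x$ and last potential above $-y$. The empty path contributes $\mathbb I(x+y>0)Q_N/n$. Define $T_N^-$ similarly for an odd number of nodes. Then (c) gives
$$\partial_\alpha Q_N(Y)=N\sum_{B\text{ source at }v}\omega(B)\sum_{u\in B,\;y\in Y}(T^+-T^-)_{N-|B|}(\pi_u,y;Y+B). \tag{7}$$

The next two lemmas are proved in Appendices A and B. Call $Y$ *typical* if $|\nu_Y(h)/|Y|-1+p(h)^2|\le n^{-1/11}$ for all $h$.

**Lemma 2.** *Suppose that $\nu,\nu'$ have sizes $S,S'$, that $\nu\ge0$ and $\nu+\nu'\ge0$, and that $\delta=(1+S+S'+|n-N|)/n\le n^{-0.01}$. Then*
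$$\log\frac{q_{N+1}(\nu)}{q_N(\nu)}\prec\delta,\qquad \log\frac{q_N(\nu+\nu')}{q_N(\nu)}=-\int\nu'p+O_\prec\Big(\delta+S'\delta+\frac{S'}{\sqrt n}\Big). \tag{8}$$
*If $|Y|=S\prec\sqrt n$, then*
$$\frac{(n)_S}{n^S}\,e^{-\frac1n\sum_{\{y,y'\}\subset Y}(y+y')_+}\,q_{n-S}(Y)=e^{O_\prec(S^2/n)}\prod_{y\in Y}p(y). \tag{9}$$
*For typical $Y$, the exponent on the right is $-S^2/(3n)+O_\prec(n^{-1/11})$.*

**Lemma 3.** *Let $\nu=0$, $|n-N|\prec1$ and $\alpha_0=n^{-9/10}$. If $N$ is even or $\alpha\ge\alpha_0$, then $U_N$ is negligible.*

### 2.3. Rearranging paths and cycles

A vertex is *high* if its potential is positive, and *low* otherwise. Every edge of a diagram has a high end, so more than half of the vertices of a blossom are high. An edge between nodes is *high* if both its ends are.

On a path or cycle, call an edge a *site* if it is the first high edge following some free vertex. A *piece* is the portion between consecutive sites. It is even or odd according to its number of nodes.

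Let $\Omega_N$ be the weight of odd cycles whose only free vertex is a prescribed vertex $v$.

**Lemma 4.** *For every reservoir:*

*(a) $\Omega_N\le6Q_N/(\alpha N)$ and $Q_N^\alpha\le64\,Q_N^{\alpha/2}$.*

*(b) $|T^+-T^-|$ is at most the weight of the corresponding paths with no odd piece.*

*(c) For $\alpha=1$, conditionally on no exit being used, the probability of at least $k$ odd cycles is at most $2\sqrt N(1+\log N)^k/k!$.*

*Proof.* Use Lemma 1(a) to include all odd cycles of the optimum in the diagram, and cut at all sites. The pieces have high ends and contain free vertices. They can therefore be reassembled arbitrarily without changing the weight or the sites.

Give each piece a commuting variable of square zero. Let $E$ and $O$ be the sums of these variables over even and odd pieces, and put $s=O/(1-E)$. Arrangements into odd cycles have generating function
$$\mathcal C=\sqrt{\frac{1+s}{1-s}}=\sum_jc_js^j,\qquad c_{2i}=c_{2i+1}=4^{-i}\binom{2i}i .$$
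Coefficientwise,
$$O\mathcal C\le2\mathcal C,\qquad 0\le\frac{\mathcal C}{1-E+O}=\frac{(1-s^2)^{-1/2}}{1-E}\le\frac{\mathcal C}{1-E},\qquad (1-E-O)\mathcal C=(1-E)\sqrt{1-s^2}. \tag{10}$$
The second relation proves (b), since $(1-E+O)^{-1}$ counts signed sequences of pieces.

The first relation bounds by $2$ the conditional mean number of odd cycles having one free vertex and some high edge. An odd cycle without a high edge must meet a blossom at a low vertex, since otherwise its nodes would alternate. Moving this endpoint to a high vertex of the blossom creates exactly one high edge. Such cycles thus have at most twice the weight of the former ones, and $\alpha N\Omega_N\le6Q_N$.

Making a free $v$ rigid changes the optimum only if $v$ is the sole free vertex of a cycle. Hence $\partial_\alpha Q_N\le N\Omega_N\le6Q_N/\alpha$, which completes (a).

For $\alpha=1$, every odd cycle has a site and every piece is odd. Given $j$ pieces, the mean number of $k$-sets of cycles is $[s^j](\operatorname{artanh}s)^k\mathcal C/(k!\,c_j)$. Since $1/(2\sqrt N)\le c_j\le1$, this gives (c). ∎

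We use the following consequence of (a), which we call *thinning*. Suppose a class requires at least $\ell$ vertices to be rigid, and sums freely over the other unprescribed types. Its weight at $\alpha$ is then at most $Ce^{-\alpha\ell/2}$ times its weight at $\alpha/2$.

Let $G_N$ be the total weight of nonempty paths, with no condition on the end potentials.

**Lemma 5.** *If $\nu\ge k\ge1$ on $[0,\theta]$, then*
$$G_N\prec\frac1k\sum_{j=0}^3\frac{(N)_j}{n^j}Q_{N-j}.$$
*The weight of cycles of either parity with a marked free vertex satisfies the same bound multiplied by $\alpha n$. Both statements also hold with $U$ in place of $Q$.*

*Proof.* By Lemma 1(c), paths with a high last vertex have weight at most $(N/n)(Q_{N-1}+Q_N)/k$. If the last vertex is low and belongs to a blossom, move it to a high vertex of that blossom. If it is a low single vertex, delete it at the cost of a factor $\theta N/n$. What remains is empty or has a high last vertex. For a cycle, delete the marked vertex to obtain a path. ∎

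The factors $(N)_j/n^j$ allow this bound to be used inside the weight of another diagram, which then becomes a weight on $N-j$ vertices. More generally, we write $\bar Q_N=\sum_{|j|\lesssim\theta^2}Q_{N+j}$, and define $\bar U_N$ similarly.

Call $Y$ *regular* if $n^{1/20}\lesssim S\lesssim n^{0.98}$, at least a constant fraction of its elements are positive, and $\gtrsim n^{-3\varepsilon}S$ of them exceed $\varepsilon\log n$. All statements below hold for any fixed choice of these constants.

**Lemma 6.** *Consider a class of nodes, paths or cycles with at least $n^{1/20}$ vertices, defined by combinatorial conditions and lower bounds on potentials. All but a negligible fraction of its weight satisfies the two counting conditions for regularity.*

*Proof.* At least $(|\Gamma|-1)/2$ vertices are high. The logarithmic derivative of the integrand in (5) with respect to one potential is at least $-3$. Given all other variables, a high potential therefore exceeds $\varepsilon\log n$ with probability $\gtrsim n^{-3\varepsilon}$. Condition on the set of high vertices and apply a Chernoff bound. ∎

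In particular, adding such a diagram with $O(n^{0.98})$ vertices to a regular reservoir preserves regularity, apart from a negligible fraction of the weight. Smaller diagrams always preserve it.

### 2.4. Large reservoirs

Throughout this subsection $|n-N|\prec n^{0.98}$.

**Lemma 7.** *For every reservoir of size $S\lesssim n^{0.98}$,*
$$\log(Q_N/q_N)\prec\sqrt{S+1}. \tag{11}$$
*If $Y$ is regular, then for $|x|\le\theta$ and for every positive $y\in Y$,*
$$\frac{Q_N(Y+x)}{Q_N(Y)}=p(x)+O_\prec(n^{-\varepsilon}),\qquad Q_N(\nu_Y-\mathbb I_{(-1,\theta]})\lesssim Q_N(Y),\qquad -\partial_y\log Q_N(Y)\ge\frac1{2\theta}. \tag{12}$$

*Proof.* Start the algorithm from the fractional optimum, with one vertex uncovered on each odd cycle. If it ends with no exit, the fractional optimum had $j$ exits and at least $j$ cycles, for some $j$. Remove the $j$ vertices that use exits. By (4) and (8), $q_{N-j}\le2^jq_N$. Lemma 4(c) gives
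$$Q_N\lesssim\sqrt n\,q_N\sum_j\frac{(C\theta S\log n)^j}{j!^2}.$$

Conversely, with probability at least $q_N/2$ the fractional optimum has no exit and at most $\log^2n$ cycles. Removing one vertex from each cycle leaves an instance whose optimum has neither cycles nor exits. A union bound and (4) give $q_N\le2(ne^{C\theta})^{\log^2n}Q_N$. This proves (11).

For $x\le\varepsilon\log n$, put $\chi=\mathbb I_{(-x,\theta]}$, $\nu_s=\nu_Y+s\chi$ and $g(s)=\log Q_N(\nu_s)$, where $|s|\le2S^{3/4}$. Differentiating the Poisson density, and then applying Harris' inequality, gives
$$g''(s)\ge-\mathbb E\Big[\sum_{\text{exits}}\frac{\chi^2}{\nu_s^2}\,\Big|\,\text{none is used}\Big]\ge-\frac{C\theta n^{3\varepsilon}}S .$$
By (8) and (11),
$$g(s)-g(0)=s\log p(x)+O_\prec(\sqrt S+|s|n^{-0.02}).$$
Comparing with chords of length $S^{3/4}$ on both sides yields $g'(s)=\log p(x)+O_\prec(n^{-\varepsilon})$ for $|s|\le1$. This proves the first two claims in (12), with larger $x$ covered by monotonicity.

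Finally, let $\eta(h)$ be $N/n$ times the conditional probability that a new exit of price $h$ at a given vertex would be used. This function decreases, and for $x=0$ we have $\int_0^\theta\eta=-g'(0)=\log2+o(1)$. Hence $-\partial_y\log Q_N=\eta(-y)\ge1/(2\theta)$. ∎

We need the operator $Hg(x)=\int_{-x}^\theta p(x')g(x')\,dx'$ on $[-\theta,\theta]$. It satisfies
$$H^k1\lesssim\theta\quad(k\ge0),\qquad H^k\mathbb I_{(-y,\theta]}(x)=2f(x)f(y)+O(n^{-2})\quad(\theta\le k\le n). \tag{13}$$
The first bound follows from $H1\lesssim\theta f$ and $Hf\le f$. Without the cutoff, $Hf=f$, and the associated Markov chain sends $u=f(x)$ to $1-u\xi$, with $\xi$ uniform on $[0,1]$. This chain satisfies a two-step Doeblin condition and has stationary density $2u$. This gives the second bound, since the cutoff contributes only $O_\prec(ke^{-\theta})$.

Let $G^b_N$ be the weight of paths whose first node is a blossom, with the first vertex prescribed to be rigid.

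**Lemma 8.** *If $Y$ is regular, then*
$$G_N^b\prec\frac{\bar Q_N}{S\max(S,\alpha n)},\qquad T_N^\pm-T_{N+1}^\mp\prec\frac{n^{-\varepsilon}\bar Q_N}S. \tag{14}$$

*Proof.* As in Lemma 5, we may assume for the first bound that the last vertex is high.

A path with an odd number of nodes describes an event of Lemma 1(c). On that event, remove all blossoms containing $v$ from the dual, lowering their potentials by the corresponding $z$. The innermost one becomes a realized cycle through $v$. If the loop at $v$ exceeds $\theta$, this cycle remains realized when $v$ is made free. The event thus has probability $\lesssim\Omega_N$, and these paths have weight $\lesssim\Omega_N/S$.

To a path with an even number of nodes, append a new vertex with potential in $[0,1]$, and subtract $\mathbb I_{(-1,\theta]}$ from the reservoir. This loses at most a constant factor in weight and returns us to the odd case. Lemmas 4(a), 5 and 7 now give the first bound.

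Next we show that the path weight with a marked vertex $u$ is $\prec n\bar Q_N/S^2$. If $u$ is a node, cut after it and apply Lemma 5 twice. The cut gives a factor $n$. If $u$ lies in a blossom node $B$, cut before $B$ and make $u$ the first vertex of the second part. Summing over the first part gives $O_\prec(1/|B|)$ by Lemma 5, which offsets the $|B|$ choices of the old entry vertex. What remains is $nG^b$.

Consequently, paths with more than $n^{0.98}$ vertices have weight $\prec n^{-0.03}\bar Q_N/S$. For the other paths, Lemmas 6 and 7 show that prefixing a vertex of potential $x'$ multiplies the weight by $(p(x')+O_\prec(n^{-\varepsilon}))\,dx'$, up to negligible exceptions. Separating the first node therefore gives
$$T_N^\pm=HT_{N-1}^\mp+O_\prec(n^{-\varepsilon}\bar Q_N/S), \tag{15}$$
where $H$ acts on $x$. Iterate $\lceil\theta\rceil$ times for $T_N^\pm$, and once more for $T_{N+1}^\mp$. Then use (13). ∎

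The following approximate conservation law is the central step.

**Proposition 9.** *If $Y$ is regular, then uniformly in $\alpha\in[0,1]$,*
$$Q_N^\alpha(Y)+Q_{N+1}^\alpha(Y)=\big(2+O_\prec(n^{-\varepsilon})\big)\,q_N(Y).$$

*Proof.* Put $Q_N^*=\sup_{\alpha,N'}e^{-|N'-N|/\theta^2}Q^\alpha_{N'}(Y)$. By (7) and (14), $\partial_\alpha Q_N\prec nQ_N^*/S$. Thus the range $\alpha n\le n^{1/40}$ contributes $O_\prec(n^{-1/40}Q_N^*)$.

For larger $\alpha$, thinning and Lemma 6 allow us to discard sources with $|B|>n^{0.98}$, and those for which $Y+B$ is not regular. Adding (7) for $N$ and $N+1$ and using (14) gives, up to a negligible multiple of $Q^*_N$,
$$\partial_\alpha(Q_N+Q_{N+1})\prec n^{1-\varepsilon}\sum_B\omega(B)\,\frac{|B|\,S}{S+|B|}\,\bar Q_{N-|B|}(Y+B). \tag{16}$$
The single-vertex source contributes $O_\prec(Q_N^*/n)$ to the sum.

For a blossom, integrate its outer variable $z$ at fixed edge weights. By the last bound in (12), this removes the factor $|B|$ at a cost $O(\theta)$. It leaves the value at $z=0$, which is an odd cycle of rigid nodes.

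If $v$ is itself a node of this cycle, the weight is $\lesssim\Omega$. Otherwise $v$ lies in a blossom node $B'$, and we cut the edge entering $B'$. There are $|B'|$ choices for its endpoint, so these terms contribute $\lesssim SG^b$. The sum in (16) is therefore $\prec Q_N^*/(\alpha n)$.

Integrating in $\alpha$ gives
$$Q_N+Q_{N+1}=q_N+q_{N+1}+O_\prec(n^{-\varepsilon}Q_N^*).$$
By (4), the supremum defining $Q_N^*$ is attained with $|N'-N|\lesssim\theta^3S$. Applying the last estimate at that $N'$ and using (8) shows that $Q^*_N\le3q_N$. ∎

It remains to find how this sum is divided between the two parities.

**Lemma 10.** *If $Y$ is regular and $N$ is odd, then*
$$Q_N\prec\frac{\alpha n}Sq_N+U_N, \tag{17}$$
$$Q_N=\alpha N(\Omega_N+\Omega_{N+1})+O_\prec\Big((n^{-\varepsilon}+\alpha)\big(1+\tfrac{\alpha n}S\big)^2q_N+n\bar U_N\Big). \tag{18}$$

*Proof.* An optimum with no exit and no unmatched vertex must contain an odd cycle. Lemma 5 and Proposition 9 give (17).

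The last expression in (10) is even in $O$. Hence $\mathcal C$ and $(E+O)\mathcal C$ have the same odd part. This says that $Q_N$ equals the weight of cycles of either parity made of a single piece, provided we omit, on both sides, optima with an unmatched vertex or a cycle without sites. Lemma 5 bounds the terms with an unmatched vertex by $O_\prec(n\bar U_N)$.

Call a cycle *defective* if it has no high edge between some free vertex and the next one, possibly the same. Delete that free vertex and repeat the derivation of (15). Meeting a free vertex adds an error $O_\prec(\alpha q_N/S)$, and $H$ is replaced by the kernel in which high edges are forbidden. By the Markov chain description, the $k$-th power of this kernel has norm $O(e^{\theta-k/C})$. After $\lceil\theta^2\rceil$ steps, we find that defective cycles have weight
$$\prec(n^{-\varepsilon}+\alpha)\frac{\alpha n}Sq_N.$$
By Lemma 5, one additional cycle costs a factor $O_\prec(\alpha n/S)$.

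Every cycle without sites is defective. A cycle that is not defective has one piece exactly when it has one free vertex. Within the stated error, $Q_N$ is thus the weight of cycles with exactly one free vertex.

The odd ones give $\alpha N\Omega_N$. The proof of (14) applies to paths without free vertices, with $n^{-\varepsilon}+\alpha$ in place of $n^{-\varepsilon}$. It identifies the weight of the even ones with $\alpha N\Omega_{N+1}$. ∎

### 2.5. Sums over blossoms and small reservoirs

The *fractional weight* of a class is (5) with the type factors omitted and $Q$ replaced by $q$. For $N=n$ and $\nu=0$, let $b_\ell$ be the fractional weight of sources at $v$ with $\ell$ vertices. Let $\gamma_\ell$ be that of odd rigid cycles with $\ell$ vertices that have $v$ as a node. Define $\kappa$ by the Volterra equation
$$\int_0^s\kappa(r)\,e^{-r(s-r)}\,dr=s. \tag{19}$$
Appendix C proves the following estimates.

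**Lemma 11.** *Let $\ell$ be odd and $s=\ell\sqrt{2/(3n)}$. We have $A_\ell\lesssim\ell^{-2}$, and:*

*(a) If $s\le\theta^{-C}$ for a sufficiently large $C$, then $nb_\ell/\ell=A_\ell+O_\prec(1/n)$ and $\gamma_\ell\lesssim1/n$.*

*(b) If $\ell\le n^{0.96}$, then $\sum_{j=\ell}^{2\ell}b_j\prec1/n+\ell^2/n^2$ and $\sum_{j=\ell}^{2\ell}\gamma_j\prec\ell/n$.*

*(c) If $s+1/s\prec1$, then, with relative errors $O(n^{-1/12})$,*
$$A_\ell\simeq\frac3{2\ell^2},\qquad \frac{nb_\ell}\ell\simeq\frac{3\kappa(s)}{2\ell^2}.$$
*All but a negligible part of $b_\ell$ comes from typical $B$. Take such a $B$ as reservoir, with $N=n-\ell+O(1)$. If $j$ is odd and $j/\sqrt n+\sqrt n/j\prec1$, the cycles counted by $\gamma_j$ then have fractional weight $\simeq n^{-1}e^{-2\ell j/(3n)}q_N(B)$.*

Short cycles require greater precision than Proposition 9 provides. Put $a=\alpha n$ and $m=\theta^{-C_0}\min(a,\sqrt n)$, where $C_0$ is a sufficiently large constant.

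**Lemma 12.** *Let $\alpha\ge\alpha_0$, $S\le m$ and $|n-N|\lesssim m$. If $S\le n^{1/20}$ or $Y$ is regular, then*
$$Q_N^\alpha(Y)=q_N(Y)\big(1+O_\prec(S/a)\big).$$

*Proof.* In (7), apply Lemma 5 directly when $|B|>m$. Otherwise, follow the path through its initial single vertices. Stop when it ends, when it enters a blossom $B'$, or when it has passed $K\le m$ vertices. Apply Lemma 5 to the remainder. This gives
$$\partial_\alpha Q_N(Y)\prec nS\Big[\sum_{|B|>m}1+\sum_{|B|\le m}|B|\Big(\sum_{k<K}R_k\Big(\frac1n+\sum_{B'}\frac{|B'|}{k+|B'|}\Big)+\frac{R_K}K\Big)\Big]\bar Q. \tag{20}$$
Here $R_k$ integrates over $k$ consecutive single vertices, and $B'$ contains a fixed vertex. Each object carries its factor $\omega$ and is added to the reservoir at which $\bar Q$ is evaluated.

Blossoms with more than $n^{0.96}$ vertices may be discarded. Indeed, by Lemma 1(b), the weight of all sources is at most $2\theta\bar Q$. Thinning gains $e^{-an^{-0.04}/2}$, whereas (11) loses only $e^{O_\prec(\sqrt a)}$.

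Suppose first that $\bar Q$ is replaced by $q$. By (8), the weights factorize up to $\exp O_\prec(m/\sqrt n+m(m+\ell)/n)$, where $\ell$ is the largest blossom size. For large $C_0$, a blossom of size $\ell$ thus contributes $O(e^{-\alpha\ell/2}b_\ell)$, and $R_k$ contributes $O(\theta)$ by (13). Lemma 11(b) gives
$$\sum_{\ell>m}e^{-\alpha\ell/2}b_\ell\prec a^{-2},\qquad\sum_\ell e^{-\alpha\ell/2}b_\ell\min(\ell,m)\prec a^{-1}. \tag{21}$$
With $K=m$, the integral of (20) from $\alpha$ to $1$ would therefore be $\prec(S/m)q_N$.

We use this to prove $Q\lesssim q$ for every $Y$ with $S\le2n^{1/20}$. The integrated inequality has the form $Q\le q+\mathcal KQ$, with $\mathcal K$ positive and $\mathcal Kq=o(q)$ on reservoirs of size $O(n^{1/20})$. Iterate it on each term until at least $n^{1/20}$ vertices have been added. This takes finitely many steps. The proof of Lemma 6 applies to the resulting iterated integrals, so each is at most twice its restriction to regular reservoirs. There $Q\le3q$ by Proposition 9. Summing a geometric series gives $Q\lesssim q$.

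This bound, Lemma 6 and Proposition 9 now justify replacing $\bar Q$ by $q$ in (20). Choose $K=\min(m,\lceil\theta^2/\alpha\rceil)$. If $K=m$, then $1/K\prec1/a$.

Otherwise, Lemma 4(b) allows us to require that all sites in $R_K$ have positions of the same parity. For the Markov chain of (13), any six steps contain a site of a prescribed parity with conditional probability $\gtrsim\alpha$. The restricted weight of $R_K$ is then $O(e^{\theta-\alpha K/C})$, which is negligible.

In both cases (21) gives $\partial_\alpha Q_N\prec nSa^{-2}q_N$. Integrate from $\alpha$ to $1$. ∎

### 2.6. Finite-size corrections

We now prove the theorem. By Lemma 3 and the Cauchy–Schwarz inequality, $n(E_n-E_n^{\rm F})=\mathsf C(0)-\mathsf C(1)$ up to a negligible error. Terms containing $U$ will also be negligible after summation over sources or odd cycles, by Lemmas 1 and 3. Lemma 6 lets us restrict to regular diagrams whenever their size is in the regular range.

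**The range $\alpha<\alpha_0$.** Breaking each odd cycle into pairs and one unmatched vertex shows that $\mathsf C(0)-\mathsf C(\alpha_0)$ is at most $\theta$ times the mean number of cycles at $\alpha_0$. There $a=n^{1/10}$, and the complement of a cycle has odd size.

By (17) and Lemmas 11(b) and 12, cycles with at most $n^{3/4}$ vertices contribute $O_\prec(a^2/n)$. For a larger cycle, Lemma 5 gives a factor $O_\prec(an^{-3/4})$ for the necessary second cycle. Summing over the free vertex of the first gives $O_\prec(a^2n^{-3/4})$. Both contributions are $o(n^{-1/2})$.

We integrate (6) over $\alpha\ge\alpha_0$ and split according to $\ell=|B|$. Let $\Lambda$ be a power of $\theta$, large enough to dominate the losses in Lemmas 10, 11(a,b) and 12.

**Sizes $\ell\le\sqrt n/\Lambda$.** Lemma 12 and Proposition 9 give $Q/q=1+O_\prec(\min(1,\ell/a))$. Since $\int_0^1\ell(1-\alpha)^{\ell-1}d\alpha=1$, Lemma 11(a) shows that these sizes contribute
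$$\sum_{\ell\le\sqrt n/\Lambda}A_\ell+O_\prec\Big(\alpha_0+\frac1{\Lambda\sqrt n}\Big).$$

**Sizes $\ell\ge\Lambda\sqrt n$.** Thinning removes $\ell>n^{0.96}$. By (17) and Lemma 11(b), each remaining dyadic range contributes
$$\prec n\,\frac{\ell^2}{n^2}\int_0^1e^{-\alpha\ell}\,\frac{\alpha n}\ell\,d\alpha\le\frac1\ell.$$
The total is $o(n^{-1/2})$, as is the corresponding tail of (1).

**The remaining sizes.** Let $\Lambda'$ be a still larger power of $\theta$. Since $Q\le3q$, we may restrict to $1/\Lambda'\le\alpha\sqrt n\le\Lambda'$ and to typical $B$.

Apply (18). Cycles with more than $\theta^2/\alpha$ vertices are negligible by thinning. By (8) and Lemma 11(a), those with fewer than $\theta^{-C}\sqrt n$ vertices contribute $O(\Lambda'\theta^{-C})q$, where $C$ can be taken arbitrarily large. Lemma 11(c) evaluates the rest. With an error smaller than any prescribed power of $1/\theta$,
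$$\frac{Q^\alpha_{n-\ell}(B)}{q_{n-\ell}(B)}\simeq2\alpha\sum_{j\text{ odd}}e^{-(\alpha+2\ell/(3n))j}\simeq\frac{\alpha}{\alpha+2\ell/(3n)}. \tag{22}$$
With $s=\ell\sqrt{2/(3n)}$, integrating (22) against $\ell e^{-\alpha\ell}d\alpha$ gives
$$\rho(s)=\int_0^\infty se^{-ts}\frac t{t+s}\,dt .$$
Each odd $\ell$ in this range therefore contributes $3\kappa(s)\rho(s)/(2\ell^2)$, in place of $A_\ell\simeq3/(2\ell^2)$.

Collecting the ranges, we obtain
$$n(E_n-E_n^{\rm F})=A-\frac{\sqrt6}{4\sqrt n}\int_0^\infty\frac{1-\kappa(s)\rho(s)}{s^2}\,ds+o(n^{-1/2}). \tag{23}$$
Appendix D shows that the integral converges and equals the bracket in (3). Together with (2), this proves the theorem. ∎

## 3. Comparison with numerical results

We have not run new simulations. The exponential RMP was fitted in Ref. [7], where the number of vertices is denoted by $2N$. That fit gives $1.131(3)$ for the coefficient of $1/n$ and $-1.13(3)$ for the coefficient of $n^{-3/2}$.

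Quadrature gives $0.6485$ for the integral in (3), and hence $-c\approx-1.165$. This differs from the fitted value by a little more than one standard error.

## 4. Conclusions

We have proved that the AOC of the RMP has a negative correction of order $n^{-3/2}$, and that it comes from the odd-cycle constraints that separate the RMP from the RFMP.

The calculation also refines the cutoff picture of Ref. [6]. Simple cycles are damped by $e^{-\ell^2/(3n)}$, and on their own they would give only the term $\sqrt{\pi/2}$ in (3). Nested blossoms and the parity factor (22) act on the same scale. Together they give the integral in (3), about one third of $c$.

We have not determined the order of the remainder. Other weight distributions, including the uniform one, also remain to be treated.

## Appendix A. The fractional problem with a reservoir

We prove Lemma 2. For $\alpha=1$, let $P_N$ be the probability that the optimum has neither exits nor unmatched vertices. Put
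$$\Phi(y)=\frac1n\int_{-\theta}^y\nu,\qquad\Psi(y)=\mathbb I(y<\theta)e^{-\Phi(y)},\qquad\mathsf s(x)=e^{-x_+/n}.$$

**A determinantal formula.** Let $D_{uv}=D_{vu}$ act as minus the derivative on the factor indexed by $uv$ below, with $D_{uu}$ acting on $\mathsf s(y_u)$. We claim that
$$P_N=\int\Big[\det D\ \prod_{u<v}\mathsf s(y_u+y_v)\prod_u\mathsf s(y_u)\Big]\prod_u\Psi(y_u)\,dy. \tag{24}$$
The row sums of $D$ are $-\partial_{y_u}$. Add all columns to column $v$, expand along it, and integrate by parts. The only boundary term comes from $y_v=-\infty$, and it is (24) for $N-1$.

The cofactor of $(u,v)$ is a sum over paths from $v$ to $u$, with alternating signs, times the determinant on the other vertices. The remaining terms are therefore paths ending with the measure $-d\Psi$, with sign $(-1)^k$ for $k$ vertices. This is exactly the recursion for $P_N-P_{N-1}$ given by Lemma 1(c), with unmatched vertices counted as exits. Induction proves (24).

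**Reduction to exponential gaps.** A transposition contributes $-\mathsf s''=(\delta_0/n-\mathbb I_{(0,\infty)}/n^2)\mathsf s$. Thus (24) sums over pairs with $y_u=-y_v$, times $\det[\mathbb I(y_u+y_v>0)/n]$ on the unpaired vertices.

Order the unpaired vertices by decreasing $|y|$. The determinant vanishes unless their signs are $+,-,+,\ldots$, and each minus then gives a factor $-1$. To see this, note that a leading minus gives a zero row and two leading pluses give equal rows. A leading pair $+,-$ can be expanded away.

Sweep $r$ from $\theta$ to $0$, using the time $\tau=(\theta-r)/n$. If $k$ vertices have $|y|>r$, the exponential factors decay at rate
$$e_k=\lceil k/2\rceil\big(N-\lfloor k/2\rfloor+\nu(r)\big)+(N-\lfloor k/2\rfloor)\,\nu(-r).$$
Hence $P_N=N!\,\psi_N(\theta/n)$, where
$$\dot\psi_k=-e_k\psi_k+\psi_{k-2}+(-1)^{k-1}\psi_{k-1},\qquad\psi_k(0)=\delta_{k0}.$$
Put $\lambda=\nu(-r)$ and $\varphi_l=(l+\lambda)\psi_{2l}-\psi_{2l-1}$, treating the initial value of $\lambda$ as a jump from zero. Since $e_{2l-1}-e_{2l}=l+\lambda$,
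$$\dot\psi_{2l}=-e_{2l-1}\psi_{2l}+\psi_{2l-2}+\varphi_l,\qquad\dot\varphi_l=-e_{2l}\varphi_l+\varphi_{l-1}+\dot\lambda\,\psi_{2l}.$$

Fix the times at which $l$ increases, and factor out $\exp(-\int e_{2l-1})$. What remains is the system $\dot\psi=\varphi$, $\dot\varphi=(l+\lambda)\varphi+\dot\lambda\psi$. It runs for time $\theta/n$, and $\lambda$ has variation $O(S)$. Expand it in powers of $\dot\lambda$. For odd $N$, also use $\psi_{2l-1}=(l+\lambda)\psi_{2l}-\varphi_l$. For $N\gtrsim n$ we get
$$P_N=\mathbb E\Big[\mathbb I(x_1<\theta)\,e^{-Z}\Big(1+O\big(e^{\sigma}(e^{C\theta S/n}-1)\big)\Big)\Big], \tag{25}$$
$$x_l=\sum_{j=l}^{\lceil N/2\rceil}\frac{n\,\xi_j}{j(N-j+1)},\qquad Z=\sum_l\big(\Phi(x_l)+\Phi(-x_l)\big),\qquad\sigma=\frac1n\sum_lx_l .$$
The $\xi_j$ are independent standard exponentials, and $\nu$ is extended by constants outside $[-\theta,\theta]$. For all $N$, the same expansion gives $P_N\le e^{C\theta}\sup_{x_1<\theta} e^{-Z}$.

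**Proof of (8).** We have $|\partial Z/\partial\xi_j|\lesssim S/n$. Successive quantile coupling therefore matches the law tilted by $e^{-Z}$ to the original law, with each $\xi_j$ changed by a factor $1+O(S/n)$. Under the tilt, $x_1\ge\theta$ is negligible and $e^\sigma$ has bounded mean. Thus $P_N=(1+O_\prec(\delta))\mathbb Ee^{-Z}$.

Using the same $\xi_j$ for $N$ and $N+1$ changes $Z$ by $O(S(\theta+\sigma+\xi_{\lceil (N+1)/2\rceil})/n)$. This proves the first part of (8) for $P$.

For the second, differentiate $\log\mathbb Ee^{-Z}$ along the segment from $\nu$ to $\nu+\nu'$. Put $\bar x_l=\mathbb Ex_l$. The number of points $\pm\bar x_l$ above $h$ is $Np(Nh/n)+O(1)$. Under each tilt, $\sum_l\mathbb E|x_l-\bar x_l|\lesssim\sqrt n+S+S'$. The derivative is therefore $-\int\nu'p+O_\prec(S'\delta+S'/\sqrt n)$.

To pass from $P$ to $q$, observe that $j$ unmatched vertices contribute at most
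$$\binom Nj e^{-j(j-1)\theta/n}P_{N-j}(\nu+j).$$
Adding the constant $j$ to $\nu$ increases $Z$ by at least $j\theta(N-j)/n$. For $j\le n^{0.995}$, the preceding estimates bound this term by $e^{-j\theta/2}P_N$. For larger $j$, use the crude bound following (25) and $P_N\gtrsim e^{-C\theta S}$. Thus $q_N/P_N-1$ is negligible.

**Proof of (9).** For a multiset, $Z$ is convex in $\xi$. Write $Z=\bar Z+\sum_jd_j(\xi_j-1)+R$, where $R\ge0$ and
$$\bar Z=-\sum_{y}\log p(Ny/n)+O_\prec(S/n),\qquad d_j=\frac{\sum_{l\le j}\#\{y:|y|<\bar x_l\}}{j(N-j+1)}.$$
After tilting by the linear term, $|x_l-\bar x_l|\prec l^{-1/2}$ apart from a negligible event. The spacing of the $\bar x_l$ is $\gtrsim1/l$. Hence each of the $S$ kinks of $\Phi$ contributes $O_\prec(1/n)$ to $R$, and
$$\log q_N(Y)=\sum_y\log p(Ny/n)+\tfrac12\sum_jd_j^2+O_\prec(S/n).$$
This proves (9).

For typical $Y$, the values $f(y)$ have approximately the density $2u$, and $d_j\simeq S/n$. In units of $S^2/n$, the exponent in (9) has four contributions:

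| Origin | Contribution |
|---|---|
| Falling factorial | $-1/2$ |
| Pairs in $Y$ | $-\frac12\int_0^1(1+u)(2-u)\,du=-13/12$ |
| Rescaling by $N/n$ | $\int_0^12u^2\log\frac u{1-u}\,du=1$ |
| $\frac12\sum d_j^2$ | $1/4$ |

Their sum is $-1/3$. ∎

## Appendix B. Absence of unmatched vertices

We prove Lemma 3 by an alternating-path argument of the kind used in Ref. [13]. All the events below fail with negligible probability.

Let $F$ be the optimal fractional cost with no unmatched vertex. Appendix A, applied with $\theta/2$, shows that every configuration with an unmatched vertex costs at least $F+\theta/2$. By Lemma 4(c), the fractional optimum has at most $\log^2n$ cycles. Breaking them gives a matching of cost at most $F$ that misses at most $\log^2n$ vertices.

Call an edge light if its weight is at most $d=\log^4n$. Chernoff and union bounds give three properties of the light graph:

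- All degrees are at least $d/2$.
- Any $k\le n/100$ vertices span fewer than $kd/20$ edges.
- Any two disjoint sets of at least $n/400$ vertices are joined.

Assign the ends of each matched pair to opposite sides, so that every vertex has at least $d/5$ light neighbours on each side. A random assignment achieves this. Start alternating searches from two uncovered vertices, towards opposite sides. By the second property, each reached set doubles until it exceeds $n/300$. The third property then joins the two sets.

We obtain an augmenting path with $O(\log n)$ light edges. Starting both searches at the same vertex gives an odd cycle through that vertex instead.

Pair the uncovered vertices in this way. If one remains and it is rigid, use another path to exchange it with a free vertex. Then cover the free vertex by a cycle. The resulting configuration costs $F+O(\log^7n)<F+\theta/2$. ∎

## Appendix C. Evaluation of the blossom sums

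We prove Lemma 11. In a fractional weight on $\ell$ vertices, replace the product of $(n)_\ell$, the exponential in $\omega$, and $q$ by $n^\ell\prod_up(\pi_u)$. Call the result the *ideal weight*. By (8), this changes the weight by a factor $\exp O_\prec(1+\ell^2/n)$. Note that $nb_\ell/\ell$ counts sources without a distinguished vertex.

A *run* is the possibly empty sequence of single vertices between consecutive blossoms of a cycle. A cycle without blossoms is a *leaf*, and counts as one run. We integrate from the innermost cycles outwards, using three rules:

- A run of $k$ vertices between potentials $x$ and $y$ gives $n^{-1}H^k\mathbb I_{(-y,\theta]}(x)$.
- A leaf of $k$ vertices gives $\operatorname{tr}H^k/k$.
- Turning a cycle with potentials $y_u$ into a blossom $B$ gives $\int dz\prod_up(y_u+z)/p(y_u)$.

The last integrand is at most $e^{-\mu z}$, where $\mu=\sum f(y_u)\ge|B|/2$. Without the cutoff, its integral is $\mu^{-1}(1+O(1/|B|))$. The operator $H$ is self-adjoint on $L^2(p\,dx)$, with norm at most one and bounded Hilbert–Schmidt norm, with or without the cutoff. Hence the traces are bounded and $A_\ell\lesssim\ell^{-2}$.

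**Upper bounds.** Consider sources with $j\ge2$ cycles, of which $i$ are leaves. There are at most $4^j$ nesting patterns, and each has $j-1+i$ runs. The outer blossom gives $O(1/\ell)$, each leaf gives $O_\prec(1/n)$, and each other blossom gives $O_\prec(\ell/n)$. Summing over run lengths bounds the ideal weight by
$$\frac1{\ell^2}\,\frac{(\theta^C\ell^2/n)^{j-1}}{(j-1)!}. \tag{26}$$
The bound remains valid after inserting $\exp(\sum_Bz_B|B|/4)$. Sources with one cycle give $A_\ell$, up to the errors allowed in (a). Together with (9), this proves (a), the count for $\gamma_\ell$ being the same.

For (b), we may now assume $\ell\ge\theta^{-C}\sqrt n$. Choose $\alpha=1/\ell$, so that the type factors are bounded below. Lemma 6 and Proposition 9 bound the fractional weights by the actual weights on $n$ and $n+1$ vertices. Thus $\sum\gamma_j\lesssim\Omega_n+\Omega_{n+1}\lesssim\ell/n$.

For a source, let $\tau$ be the sum of $z_{B'}$ over its blossoms $B'\ni v$ with $|B'|\ge\ell$. By (26), we may restrict to $\tau\le D:=\theta^C(1/\ell+\ell/n)$.

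In a fixed instance, uniqueness in Lemma 1(b) shows that the sources at different prices are obtained from one another by lowering blossoms containing $v$. The prices with $|B|\ge\ell$ and $\tau\le D$ therefore have measure at most $D$. As in Lemma 8, such prices exist with probability $\lesssim\Omega\lesssim\ell/n$. This proves (b).

**The critical range.** Let $s+1/s\prec1$. By (26), we may assume that there are $O_\prec(1)$ cycles. We may also assume that every $z_B|B|\le n^{0.01}$, and that the empirical distribution of each run of length $k$ differs from the stationary one by at most $n^{0.01}/\sqrt k$. The latter follows from Hoeffding's inequality for the uniformly ergodic chain of (13). The discarded ideal weight is at most $e^{-\theta^C}$ for any prescribed $C$.

The remaining diagrams are typical, and their terms $t(u,v)$ change $\omega$ by a factor $1+O(n^{-0.4})$. Each blossom with at least $n^{1/4}$ vertices has $\mu=\frac23|B|(1+O(n^{-1/10}))$.

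Suppose all runs have length at least $n^{1/4}$. By (13), a leaf of length $k$ then gives $1/k$, and the outer blossom gives $3/(2\ell)$. Every other blossom, with its two attachments and the following run, gives $2\mu/n\simeq4|B|/(3n)$.

For a pattern with $i$ shorter runs, this product is still an upper bound after multiplication by $\theta^{Ci}$. Lengthen one short run by an even amount between $n^{1/4}$ and $n^{0.4}$, at the expense of the longest run. The product decreases by at most a constant factor, and each image has $O_\prec(n^{1/4})$ preimages. Each short run therefore costs $O_\prec(n^{-0.15})$.

We may consequently replace the sums over run lengths by integrals. Each inner cycle acquires a factor $1/2$ from its parity constraint.

Write $k(s)/\ell$ for the resulting ideal weight of odd rigid cycles on $\ell$ vertices, and $v(s)$ for that of cycles with a marked single vertex. In the variable $s$, a blossom followed by a run has weight $k(s)\,ds\,ds'$. Both $k$ and $v$ are power series, convergent by (26). Counting cyclic and linear arrangements gives, for their formal Laplace transforms in a variable $g$,
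$$\hat k=\frac d{dg}\log(g-\hat k),\qquad\hat v=\frac1{g-\hat k}. \tag{27}$$
Hence $-\hat v'=\hat k\hat v=g\hat v-1$. It follows that $v(s)=e^{s^2/2}$ and $k*v=sv$. The latter identity is (19) for $\kappa(s)=k(s)e^{-s^2/2}$.

Finally, (9) multiplies the ideal weights by $e^{-s^2/2}$. Applying (9) to $B$, and to the union of $B$ with a cycle of $j$ vertices, gives the cross factor $e^{-2\ell j/(3n)}$. This proves (c). ∎

## Appendix D. Evaluation of the constant

The series $\hat v$ is the expansion of the Cauchy transform $\mathcal G$ of the standard Gaussian law. By (27), $\hat k$ is the expansion of $z-1/\mathcal G(z)$. This is the Cauchy transform of the orthogonality measure of the first associated Hermite polynomials [14].

Since $\mathcal G(x+i0)=\sqrt{\pi/2}\,e^{-x^2/2}(\mathsf E(x)-i)$, Stieltjes inversion gives this measure the density $\mathsf E'/(\pi(1+\mathsf E^2))$. The function $k$ is its moment generating function. Integrating by parts,
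$$k(s)-1=s\int_0^\infty\Pi(x)\sinh(sx)\,dx,\qquad\Pi=\frac2\pi\operatorname{arccot}\mathsf E.$$
Replacing $\Pi$ by $\Pi_0(x)=\sqrt{2/\pi}\,xe^{-x^2/2}$ turns the right side into $s^2e^{s^2/2}$. Moreover, $\Pi=\Pi_0(1+O(x^{-2}))$ at infinity. Thus $\kappa(s)=s^2+O(1)$ at infinity, while $\kappa(s)=1+O(s^2)$ at zero. These bounds show that the integral $I$ in (23) converges, and they justify the exchanges of integrals below.

The Laplace transform of (19) is $\int_0^\infty\kappa(s)e^{-ts}(t+s)^{-1}ds=t^{-2}$. Therefore
$$I=\int_0^\infty\! dt\int_0^\infty e^{-ts}\Big[\frac{1-\kappa(s)}s+\frac{\kappa(s)}{t+s}\Big]ds=\int_0^\infty\frac{1+s^2-\kappa(s)}{s^2}\,ds .$$
We now use
$$\int_0^\infty\frac{1-e^{-s^2/2}}{s^2}\,ds=\sqrt{\frac\pi2},\qquad\int_0^\infty e^{-s^2/2}\,\frac{\sinh(sx)}s\,ds=\frac\pi2\mathsf E(x),$$
to obtain
$$I=\sqrt{\frac\pi2}+\frac\pi2\int_0^\infty(\Pi_0-\Pi)\,\mathsf E\,dx.$$
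Let $d(x)=e^{-x^2/2}\int_0^xe^{t^2/2}dt$. Then $\frac\pi2\Pi_0\mathsf E=1-d'$, and $d$ vanishes at zero and at infinity. This gives the bracket in (3). Since $u\operatorname{arccot}u<1$ for $u\ge0$, the constant $c$ is positive. ∎
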